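# Measure Once; One Determinant Shows That Recycled Gumbel Sampling Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharing noise between the responses of a language model is only safe if each response keeps its original distribution. De Mijolla, Saddiq and Moore (2025) state this guarantee for a sampler that recycles Gumbel noise from one token to the next, and argue it by tracking the conditional distribution of the noise. We give a short, self-contained proof that needs no such distribution. In exponential coordinates, the noise that produces a given response is the image of the positive orthant under one matrix. This matrix leaves the noise density unchanged, and its determinant is the model's probability of the response. The proof assumes neither the Gumbel-max trick nor memorylessness, and it allows tokens of probability zero.

## 1 Introduction

Language models often answer two wordings of one question quite differently, partly because the answers are sampled independently. Gumbel Consistency Sampling with Recycling (GCSwR), due to de Mijolla et al. (2025), reduces this effect by sharing noise between responses and carrying it across positions. Their main result (their Theorem 4.2) says that every response still follows the model's distribution.

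The difficulty is that each sampled token reveals something about the noise that is about to be reused. Existing arguments for samplers of this kind work out the distribution of the leftover noise and show that it regenerates after every step.

In this paper we instead fix the entire response and measure the set of initial noise values that produce it. Our contributions are:

1. A proof of the full recycling theorem from one linear substitution, with no auxiliary probabilistic lemma.
2. Three quick consequences: joint independence of the recycled coordinates, which the original proof uses without verifying; exactness of two variants of the sampler; and the known formula for agreement under shared noise.

## 2 Related works

**Reusing noise.** The proof of de Mijolla et al. (2025, Appendix B) is an induction on two hypotheses. It combines Bayes' rule, a case split, the Gumbel-max trick and an integral lemma on uniform variables.

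In exponential coordinates, their update coincides with the next reaction method of Gibson and Bruck (2000), in the form given by Anderson (2007, Algorithm 3). Anderson derives that method from a representation by time-changed Poisson processes. The shortest earlier route we know uses memorylessness: given the winner of an exponential race, the losers' residuals are independent exponentials, and this property is carried along by induction. Struminsky et al. (2021) develop that argument for recursive Gumbel-max algorithms. Section 6 compares it with ours.

**Sampling as geometry.** Dempster (1966) samples a category by cutting a simplex into pieces whose volumes are the category probabilities. Our one-step matrix is his parametrisation of a piece, as presented by Jacob et al. (2021, Lemma 2.1 and Algorithm 1), who also note the equivalence with Gumbel-max sampling. Moulton and Jiang (2018) use the same picture.

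Describing an itinerary by a product of matrices is standard for multidimensional continued fractions (e.g. Chaika and Nogueira, 2013). Giving each response a region of the right size is the principle of arithmetic coding and arithmetic sampling (Vilnis et al., 2023).

What we add is the observation that a recycling step inverts Dempster's matrix, once the winner's discarded value is rescaled and kept. A whole run, fresh draws included, is then described by a single matrix.

## 3 Problem statement

Fix a prompt $X$, a vocabulary $\{1,\dots,N\}$, a length $T$ and a language model $\pi_\theta$. Subscripts denote positions and superscripts denote coordinates. The model gives a response $y=y_{1:T}$ the probability

$$\pi(y)=\prod_{t=1}^T \pi_\theta(X,y_{1:t-1})^{y_t},$$

and these probabilities sum to one. Let $Q$ be the quantile function of the standard Gumbel distribution $G(0,1)$, so that $Q^{-1}(g)=\exp(-e^{-g})$.

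GCSwR starts from a vector $g_1$ of $N$ independent $G(0,1)$ variables. At step $t$ it computes

$$h_t=\pi_\theta(X,Y_{1:t-1}),\qquad Y_t=k=\arg\max_j\,(\log h_t^j+g_t^j).$$

The winner receives a fresh independent draw $g_{t+1}^k\sim G(0,1)$, and every other token receives

$$g_{t+1}^i=Q\!\left(\frac{Q^{-1}(g_t^i)}{Q^{-1}(g_t^k+\log h_t^k-\log h_t^i)}\right).\tag{1}$$

We allow $h_t^i=0$, with $\log 0=-\infty$ and $Q^{-1}(+\infty)=1$. The treatment of ties is immaterial, since the proof shows that they have probability zero. The task is to find the distribution of $Y_{1:T}$.

## 4 Approach

**Theorem 4.1** (the recycling theorem of de Mijolla et al., 2025). *GCSwR satisfies $P(Y_{1:T}=y)=\pi(y)$ for every response $y$. Equivalently, for $0\le t<T$,*

$$p(Y_{t+1}\mid X,Y_{1:t})=\mathrm{Cat}(Y_{t+1};h_{t+1}).$$

The complete proof is in Appendix A. We store each noise value $g$ as $z=e^{-g}$, so that the joint density depends only on the sum of the coordinates. A step is then undone by an identity matrix in which the winner's column has been replaced by the next-token probabilities. Such a matrix preserves coordinate sums, and its determinant is the winner's probability. Determinants multiply along the response, which gives $\pi(y)$.

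For example, take two tokens and $y=(1,2)$, with $h_1=(a,1-a)$ and $h_2=(b,1-b)$ for some $0<a,b<1$. Three noise values are read: the initial $z^1,z^2$, and the fresh $z^3$ given to token 1. The sampler produces $y$ without ties exactly when

$$\begin{pmatrix}z^1\\z^2\\z^3\end{pmatrix}=\begin{pmatrix}a&0&0\\1-a&1-b&0\\0&b&1\end{pmatrix}w\quad\text{for some }w\in(0,\infty)^3.$$

Every column sums to one, and the determinant is $a(1-b)=\pi(y)$.

## 5 Consequences of the argument

The following results are proved in Appendix B. None is needed for Theorem 4.1.

**Corollary 5.1.** *Given $Y_{1:t}$, the coordinates of $g_{t+1}$ are independent $G(0,1)$ variables.*

The original proof relies on this statement, but computes only the distribution of each coordinate separately. Independence is essential: identical coordinates would have the correct marginals and yet give greedy decoding.

**Corollary 5.2.** *Theorem 4.1 also holds if the winner's new value is*

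1. *the next unused entry in its own row of a table of independent $G(0,1)$ variables, as in Algorithm 1 of de Mijolla et al. (2025); or*
2. *its winning score $g_t^k+\log h_t^k$, so that nothing is drawn after $g_1$.*

The second variant reflects the known independence of a Gumbel maximum and its location (Maddison et al., 2014).

**Corollary 5.3.** *Let $p,q$ be probability vectors with $p^kq^k>0$, and let $g$ have independent $G(0,1)$ coordinates. If $Y=\arg\max_i(\log p^i+g^i)$ and $V=\arg\max_i(\log q^i+g^i)$, then*

$$P(Y=k,V=k)=\frac{p^kq^k}{p^kq^k+\sum_{i\ne k}\max\{p^iq^k,q^ip^k\}}.$$

The probability is zero if $p^kq^k=0$. This is the other sampling theorem of de Mijolla et al., included for completeness. Its reduction to a single draw is due to Moulton and Jiang (2018, Theorem II.1); see also Lorberbom et al. (2021).

## 6 Comparison with earlier arguments

The memorylessness route starts with the same substitution $z=e^{-g}$ as ours. A self-contained version must then:

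1. derive the joint law of the winner and all residuals, by conditioning on the winning value and integrating it out;
2. insert the fresh draw and check that the resulting vector has the product law;
3. run an induction whose hypothesis is strengthened to describe the noise given the history.

Our proof replaces these three probabilistic steps with three properties that can be read off a matrix, listed in (3) below. Everything that passes from one position to the next is deterministic. Independence is used once, to write down the initial density, and never has to be re-established. The only integral whose value we need is the total mass of that density. The Gumbel-max trick comes out as the case $T=1$.

## 7 Conclusion

Recycled Gumbel sampling divides the noise space into cones, one for each possible response, and the probability of each cone is a determinant. This proves that the sampler is exact without examining the distribution of the recycled noise.

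The probability that two prompts yield a given pair of responses is the mass of an intersection of two such cones. Estimating these intersections may be a way to quantify how much consistency recycling adds.

## 8 Limitations

The contribution is a proof of a known theorem. A reader who takes the joint law of an exponential race for granted will also find the memorylessness route short; our saving lies in needing neither that law nor the conditional induction built on it.

All statements assume exact arithmetic. This matters especially for the second variant in Corollary 5.2, which would exhaust the randomness of a finite-precision vector. We make no claim about the consistency of that variant across prompts.

## A Proof for Theorem 4.1

**Theorem.** *GCSwR satisfies $P(Y_{1:T}=y)=\pi(y)$ for every $y$, and hence $p(Y_{t+1}\mid X,Y_{1:t})=\mathrm{Cat}(Y_{t+1};h_{t+1})$.*

*Proof.* Draw all the noise in advance and keep it in $N+T$ slots, storing each value $g$ as $z=e^{-g}$. Token $i$ starts in slot $i$, and the winner of step $t$ moves to slot $N+t$, which holds its fresh draw. Since $e^{-z}=Q^{-1}(g)$ is uniform, the vector $z_1$ of initial contents has density $e^{-|z|}$ on $\Omega=(0,\infty)^{N+T}$, where $|z|=\sum_i z^i$.

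**A step is a matrix.** Consider one step, with current contents $z\in\Omega$ and next-token probabilities $h$. Label the tokens by their current slots, and put $h^i=0$ on unoccupied slots. For a candidate winner $k$ with $h^k>0$, define

$$w^k=z^k/h^k,\qquad w^i=z^i-h^iw^k\quad(i\ne k).\tag{2}$$

Token $i$ has score $\log(h^i/z^i)$, so $k$ is the strict winner exactly when $w\in\Omega$. In that case the quotient in (1) is $e^{-z^i}/e^{-h^iw^k}=e^{-w^i}$, so each slot $i\ne k$ now holds $w^i$. Slot $k$ is never read again, so we may leave $w^k$ in it. The step therefore turns $z$ into $w$.

Equation (2) says that $z=Aw$, where $A$ is the identity matrix with column $k$ replaced by $h$. This matrix is nonnegative with positive diagonal, its columns sum to one, and the only nonzero entry in row $k$ is $h^k$. Hence

$$A\Omega\subseteq\Omega,\qquad |Aw|=|w|,\qquad \det A=h^k.\tag{3}$$

**A response is a cone.** Fix $y$ with $\pi(y)>0$. It determines the probabilities, slots and winner at every step, and thus fixed matrices $A_1,\dots,A_T$. The sampler produces $y$ without ties exactly when

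$$A_t^{-1}\cdots A_1^{-1}z_1\in\Omega\quad\text{for }t=1,\dots,T.$$

Because $A_t\Omega\subseteq\Omega$, the last of these conditions implies the others. So the event is $\{z_1\in M\Omega\}$, where $M=A_1\cdots A_T$.

**Its probability is a determinant.** By (3), $|Mw|=|w|$ and $\det M=\pi(y)$. Substituting $z=Mw$ gives

$$P(z_1\in M\Omega)=\int_{M\Omega}e^{-|z|}\,dz=\det M\int_\Omega e^{-|w|}\,dw=\pi(y).\tag{4}$$

These events are disjoint and their probabilities sum to one. Ties and responses with $\pi(y)=0$ therefore have probability zero, and $P(Y_{1:T}=y)=\pi(y)$ for all $y$. Dividing this identity for length $t+1$ by the one for length $t$ gives the conditional form. ∎

## B Proofs for the corollaries

### B.1 Proof for Corollary 5.1

Take $T=t$ and fix $y$ with $\pi(y)>0$. When the output is $y$, the final contents are $z_{T+1}=M^{-1}z_1$. Replacing $\Omega$ in (4) by a Borel set $B\subseteq\Omega$ gives

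$$P(Y_{1:T}=y,\ z_{T+1}\in B)=\pi(y)\int_B e^{-|w|}\,dw.$$

Given $y$, the slots thus hold independent unit exponentials. The tokens occupy $N$ distinct slots determined by $y$, and applying $-\log$ to those slots gives $g_{T+1}$. ∎

### B.2 Proof for Corollary 5.2

Appendix A uses only two facts about the slots. Tokens occupy distinct slots determined by the preceding output, and writing $w^k$ into the winner's slot agrees with the sampler.

For the first variant, take the table entries as slots. A token's slot is determined by how often it has been chosen, and vacated slots are never read again.

For the second, take $N$ slots and let no token move. The prescribed update is $e^{-(g^k+\log h^k)}=z^k/h^k=w^k$. ∎

### B.3 Proof for Corollary 5.3

Put $z^i=e^{-g^i}$ and $r^i=\max\{p^i/p^k,\,q^i/q^k\}$, so that $r^k=1$. Token $k$ wins strictly under both $p$ and $q$ exactly when $z^i>r^iz^k$ for all $i\ne k$. This is also the condition for it to win strictly under the probability vector $r/|r|$. By Theorem 4.1 with $T=1$, the probability is $1/|r|$. Multiplying the numerator and denominator by $p^kq^k$ gives the formula. ∎
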